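\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Optimal Sample Complexity of Stochastic Composition Optimization of Relatively Smooth Functions, with or without a Smooth Kernel}
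\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-level stochastic composition problems in which each function is smooth only relative to a convex kernel. Liu and Davanloo Tajbakhsh find an $\epsilon$-stationary point of such a problem with $\cO(\epsilon^{-3})$ oracle calls, under the additional assumption that the outer kernel has an $L$-Lipschitz gradient. For their stationarity measure, we show that the minimax number of calls is
\[
\Theta\big(\epsilon^{-2}+\epsilon^{-3/2}\min\{L,\epsilon^{-1}\}\min\{L,\epsilon^{-2}\}\big)
\qquad\text{for all }L\in[1,\infty].
\]
For fixed $L$, the first algorithm lowers the number of inner function values from $\cO(\epsilon^{-3})$ to $\cO(\epsilon^{-3/2})$ and the total to the optimal $\cO(\epsilon^{-2})$. The second algorithm removes the additional assumption. It needs $\cO(\epsilon^{-9/2})$ calls, regardless of the dimension and of any modulus of continuity of the gradients. Its subproblem uses no samples, but is nonconvex and requires the outer kernel to be known. We prove that the exponent $9/2$ is optimal among randomized algorithms, and that no finite bound exists if the kernel can only be queried pointwise.
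\end{abstract}

\textbf{keywords:} composition optimization, relative smoothness, Bregman subproblem, oracle lower bounds

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}F(x)\triangleq f(g(x)),\qquad f(u)\triangleq\E[f_\varphi(u)],\quad g(x)\triangleq\E[g_\xi(x)].
\end{equation}
The set $\cX\subseteq\R^n$ is closed and convex, and $f_\varphi:\R^d\to\R$ and $g_\xi:\R^n\to\R^d$ are continuously differentiable. The curvatures of $f$ and $g$ are bounded by those of two known convex functions $h_f$ and $h_g$, called kernels. Liu and Davanloo Tajbakhsh~\cite{LD} named this class the relative-smooth of relative-smooth (RoR) composition. Their Theorem~3.1 reaches $\epsilon$-stationarity with $\cO(\epsilon^{-3})$ inner values and $\cO(\epsilon^{-2})$ inner and outer gradients. Here and below, $\epsilon$ bounds a squared residual.

That theorem also requires $\nabla h_f$ to be Lipschitz continuous \cite[Assumption~5]{LD}, with a constant that enters the bound. This makes $\nabla f$ Lipschitz continuous as well \cite[Lemma~3.6]{LD}, and excludes problems such as the following.

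\begin{example}[Threshold penalties and rewards]
Let $g_i(x)$ be the expected use of resource $i$, and let use above a threshold $c_i$ be priced at a random rate $\varphi_i$ of either sign, with $\E\varphi_i^2\le1$. This gives $f_\varphi(u)=\sum_i\varphi_i\,\omega(u_i-c_i)$ for a differentiable, convex and Lipschitz function $\omega$. The function $f_\varphi$ is average $1$-smooth relative to $h_f(u)=\sum_i\omega(u_i-c_i)$. If $\omega'(s)=\min\{1,\sqrt{s_+}\}$, then $\nabla h_f$ is not even locally Lipschitz. If $\omega$ is a hinge rounded at scale $\eta$, the Lipschitz constant is of order $1/\eta$.
\end{example}

The assumption is there for a reason. The stationarity measure depends on $\nabla f(g(x))$ and $\nabla h_f(g(x))$, while $g(x)$ is known only approximately. Without a modulus of continuity, no fixed number of samples determines these two vectors. We show that a stationary point can nevertheless be found, and we determine the cost of finding it for every value of the Lipschitz constant.

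\subsection{Related Work}

\textbf{Stochastic composition optimization.}
For smooth $f$ and $g$, the two-timescale method of \cite{WFL} was followed by single-timescale methods with complexity $\cO(\epsilon^{-2})$ \cite{GRW,CSY} and by variance-reduced methods with complexity $\cO(\epsilon^{-3/2})$ \cite{ZXa}. For convex nonsmooth $f$ and smooth $g$, stochastic prox-linear methods need $\cO(\epsilon^{-5/2})$ inner values \cite{ZXb,TPN}; see also \cite{WG}. Their subproblem and their stationarity measure use $f$ itself, so they never need $\nabla f(g(x))$. Zhang and Xiao~\cite{ZXb} improve the count to $\cO(\epsilon^{-3/2})$ when $f$ is smooth. Our Section~\ref{sec:smooth} carries this improvement over to the Bregman step of \cite{LD}, with the recursive estimator of \cite{SARAH,SPIDER}.

\textbf{Stochastic methods under relative smoothness.}
Relative smoothness was developed in \cite{BBT,LFN,BSTV}. For single-level nonconvex problems, stochastic Bregman methods are analyzed in \cite{DLT,FH}, and variance reduction is obtained in \cite{Z} under a conditioning assumption on the kernel. Jiang, Bi and Zhang~\cite{JBZ} allow a kernel that is an expectation and can be sampled. The kernel of an RoR composition contains $h_f(\E[g_\xi(x)])$, for which unbiased samples are not available. We know of no improvement of the RoR bound of \cite{LD}.

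\textbf{Difference-of-convex methods.}
Our second algorithm borrows two ideas from this area. One is Moreau smoothing of the convex components \cite{SS,CJ}. Yao, Lin and Yang~\cite{YLY} use it for deterministic compositions and obtain points \emph{near} an approximately critical point, whereas we need stationarity at the output itself. The other idea is to try all nearly active linearizations of the concave part, which Pang, Razaviyayn and Alvarado~\cite{PRA} introduced to compute directionally stationary points. We use it to cover the statistical uncertainty in $g(x)$.

\textbf{Lower bounds.}
Arjevani et al.~\cite{ACD} proved the single-level bounds $\Omega(\epsilon^{-2})$ and $\Omega(\epsilon^{-3/2})$ with chains whose links are revealed by rare samples. We use the same principle, and the $\epsilon^{-2}$ term of our bound is their result adapted to the present assumptions. The term involving $L$ needs a new construction. Proposition~\ref{prop:blackbox} is in the spirit of the impossibility results for nonsmooth problems in \cite{KS}.

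\subsection{Contributions}
Let $L\in[1,\infty]$ bound the Lipschitz constant of $\nabla h_f$.
\begin{enumerate}
\item For finite $L$, we reduce the number of inner values to $\cO(L^2\epsilon^{-3/2})$. The numbers of gradients stay at $\cO(\epsilon^{-2})$ and do not depend on $L$ (Theorem~\ref{thm:smooth}). The relative-smooth of smooth (RoS) bound of \cite{LD} improves in the same way.
\item We remove the Lipschitz assumption on $\nabla h_f$ and keep the stationarity measure of \cite{LD}, with any step parameter $\tau\le1/2$ (Theorem~\ref{thm:free}).
\item We prove a lower bound that matches the total number of calls for every $L$, with no logarithmic gap (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{enumerate}

\begin{center}
\begin{tabular}{llcccc}
\hline
Setting & Result & $g_\xi$ & $\nabla g_\xi$ & $\nabla f_\varphi$ & Lower bound on total\\
\hline
RoR, fixed $L$ & \cite[Theorem 3.1]{LD} & $\epsilon^{-3}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & \\
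 & Theorem~\ref{thm:smooth} & $\epsilon^{-3/2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
RoS, fixed $L$ & \cite[Theorem 3.2]{LD} & $\epsilon^{-5/2}$ & $\epsilon^{-3/2}$ & $\epsilon^{-2}$ & \\
 & Corollary~\ref{cor:ros} & $\epsilon^{-3/2}$ & $\epsilon^{-3/2}$ & $\epsilon^{-2}$ & $\epsilon^{-3/2}$\\
RoR, $L=\infty$ & Theorem~\ref{thm:free} & $\epsilon^{-9/2}$ & $\epsilon^{-3}$ & $\epsilon^{-3}$ & $\epsilon^{-9/2}$\\
\hline
\end{tabular}
\end{center}

\subsection*{Preliminaries}
The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_F$ is the Frobenius norm. The Jacobians of $g$ and $g_\xi$ are $J(x),J_\xi(x)\in\R^{d\times n}$, and $[N]=\{1,\dots,N\}$. For any differentiable $h$, we write
\[
D_h(y,x)\triangleq h(y)-h(x)-\ip{\nabla h(x),y-x}.
\]

We use the following standard facts. If $P$ is convex and $C$-Lipschitz, its Moreau envelope $P_\mu(u)\triangleq\min_v\{P(v)+\norm{v-u}^2/(2\mu)\}$ is convex and $C$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and satisfies
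\begin{equation}\label{eq:moreau}
P-\mu C^2/2\le P_\mu\le P.
\end{equation}
If $P$ is differentiable, then $\nabla P_\mu(u)=\nabla P(u-\mu\nabla P_\mu(u))$.

\section{RoR Composition with a Smooth Outer Kernel}\label{sec:smooth}

\subsection{Assumptions and Stationarity Measure}

\begin{assumption}[RoR composition]\label{as:ror}
The stochastic gradients are unbiased, and the following hold for all $x,y\in\cX$ and $u,v\in\R^d$, with positive constants.
\begin{enumerate}[label=(\alph*)]
\item The kernel $h_g$ is differentiable and $1$-strongly convex on $\cX$, and
$\E\norm{g_\xi(y)-g_\xi(x)-J_\xi(x)(y-x)}\le L_gD_{h_g}(y,x)$.
\item The kernel $h_f$ is differentiable, convex and $C_{h_f}$-Lipschitz, and
$\E|D_{f_\varphi}(v,u)|\le L_fD_{h_f}(v,u)$.
\item $\E\norm{\nabla f_\varphi(u)}^2\le C_f^2$, $\ \E\norm{J_\xi(x)}^2\le C_g^2$, and $\E\norm{J_\xi(x)-J(x)}_F^2\le C_g^2$.
\item $\E\norm{g_\xi(x)-g(x)}^2\le\sigma_g^2$, and the initial point satisfies $F(x^0)-\inf_\cX F\le\Delta_F$.
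\end{enumerate}
\end{assumption}

These are Assumptions~2 and~3 of \cite{LD}, with one point made explicit. The proofs in \cite{LD} use that a mean of $B$ sampled Jacobians has mean squared error at most $C_g^2/B$. This does not follow from a spectral norm bound (see \cite{WG}), so we state the Frobenius variance bound that gives it. We use that bound for no other purpose.

\begin{assumption}\label{as:L}
The gradient $\nabla h_f$ is $L$-Lipschitz, where $L\in[1,\infty]$. For $L=\infty$ there is no condition.
\end{assumption}

Fix $\tau\in(0,1]$ and set
\[
H\triangleq L_fh_f,\qquad C_H\triangleq L_fC_{h_f},\qquad \lambda\triangleq(C_f+2C_H)L_g,\qquad\nu\triangleq\lambda/\tau.
\]
The letter $c$ and the symbols $\cO,\Omega,\Theta$ refer to constants that depend only on $\tau$ and the constants of Assumption~\ref{as:ror}. They do not depend on $\epsilon$, $L$, $n$, $d$ or $\cX$.

\begin{definition}[Stationarity measure \cite{LD}]
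For $x\in\cX$ and $u=g(x)$, let
\[
U_x(y)\triangleq\ip{\nabla f(u),J(x)(y-x)}+\frac1\tau D_H\big(u+J(x)(y-x),u\big)+\nu D_{h_g}(y,x),
\]
and let $\tilde x\triangleq\argmin_{y\in\cX}U_x(y)$ and $\cS(x)\triangleq\norm{\tilde x-x}^2/\tau^2$. A random point $\bar x\in\cX$ is $\epsilon$-stationary if $\E\,\cS(\bar x)\le\epsilon$.
\end{definition}

This is the quantity bounded in \cite[Theorems 3.1 and 3.2]{LD}. It vanishes exactly at the first-order stationary points of \eqref{eq:problem} \cite[Lemma~3.3]{LD}. Our upper bounds control the model decrease $G(x)\triangleq-U_x(\tilde x)$, an analogue of the forward--backward measure in \cite{FH}. The next lemma shows that this is the stronger guarantee.

\begin{lemma}\label{lem:model}
Under Assumption~\ref{as:ror}, $F(y)\le F(x)+U_x(y)$ and $\frac\nu2\norm{\tilde x-x}^2\le G(x)$ for all $x,y\in\cX$. In particular, $\cS(x)\le 2G(x)/(\lambda\tau)$.
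\end{lemma}
{\it Proof} Let $w=J(x)(y-x)$. As in \cite[Lemma~3.2]{LD}, $F(y)\le f(u+w)+C_fL_gD_{h_g}(y,x)$ and $f(u+w)\le f(u)+\ip{\nabla f(u),w}+D_H(u+w,u)$. This gives the first claim. The second holds because $U_x$ is $\nu$-strongly convex and $U_x(x)=0$. \qed

\subsection{Proposed Algorithm for a Smooth Outer Kernel}
Both of our algorithms track $g(x^k)$ by the recursion of \cite{SARAH,SPIDER}. With epoch length $q$, batch sizes $B_0$ and $b$, and fresh samples at each iteration,
\begin{equation}\label{eq:u}
u^k=\begin{cases}
\frac1{B_0}\sum_{i=1}^{B_0}g_{\xi^i}(x^k),& q\text{ divides }k,\\[3pt]
u^{k-1}+\frac1b\sum_{i=1}^{b}\big(g_{\xi^i}(x^k)-g_{\xi^i}(x^{k-1})\big),&\text{otherwise.}
\end{cases}
\end{equation}
Over $K$ iterations this takes at most $\lceil K/q\rceil B_0+2Kb$ calls. Write $e^k\triangleq u^k-g(x^k)$ and $\Delta^k\triangleq x^{k+1}-x^k$. All sums over $k$ run from $0$ to $K-1$. The proofs for this section are in Appendix~\ref{app:smooth}.

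\begin{lemma}[cf.\ Lemma 1 in \cite{SPIDER}]\label{lem:spider}
Under Assumption~\ref{as:ror},
\[
\sum_k\E\norm{e^k}^2\le\frac{K\sigma_g^2}{B_0}+\frac{qC_g^2}{b}\sum_k\E\norm{\Delta^k}^2.
\]
\end{lemma}

The lemma needs no smoothness of $g_\xi$, so it applies to the whole RoR class. Algorithm~\ref{alg:smooth} combines it with the convex subproblem of \cite{LD}.

\begin{algorithm}[h]
\caption{RoR algorithm with recursive inner values}\label{alg:smooth}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\cX$ and integers $K,B,q,B_0,b$
\FOR{$k=0,\dots,K-1$}
\STATE Compute $u^k$ by \eqref{eq:u}
\STATE Let $J^k$ be the mean of $B$ fresh samples of $J_\xi(x^k)$
\STATE Let $s^k$ be the mean of $B$ fresh samples of $\nabla f_\varphi(u^k)$
\STATE Let $x^{k+1}$ minimize over $\cX$ the function
\[
\hat U_k(y)=\ip{s^k,J^k(y-x^k)}+\tfrac1\tau D_H\big(u^k+J^k(y-x^k),u^k\big)+\nu D_{h_g}(y,x^k)
\]
\ENDFOR
\RETURN $x^R$, with $R$ uniform on $\{0,\dots,K-1\}$
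\end{algorithmic}
\end{algorithm}

The descent inequality in \cite{LD} loses a multiple of $\norm{e^k}$ at each step. The following one loses only a multiple of $\norm{e^k}^2$.

\begin{lemma}\label{lem:smoothstep}
Let Assumptions~\ref{as:ror} and~\ref{as:L} hold with $L<\infty$. Then Algorithm~\ref{alg:smooth} satisfies
\[
G(x^k)+\nu\norm{\Delta^k}^2\le8\big(F(x^k)-F(x^{k+1})\big)+10\,\cE_k^2/\nu,
\]
where
$\cE_k\triangleq(\norm{s^k}+2C_H/\tau)\norm{J^k-J(x^k)}+C_g\norm{s^k-\nabla f(u^k)}+(1+2/\tau)C_gL_fL\norm{e^k}$.
\end{lemma}

\begin{theorem}[Sample complexity with a smooth kernel]\label{thm:smooth}
Let Assumptions~\ref{as:ror} and~\ref{as:L} hold with $L<\infty$, and let $\epsilon,\tau\in(0,1]$. Run Algorithm~\ref{alg:smooth} with
\[
K=B=\lceil\epsilon^{-1}\rceil,\qquad q=\lceil\epsilon^{-1/2}\rceil,\qquad B_0=\lceil L^2\epsilon^{-1}\rceil,\qquad b=\lceil c_0L^2q\rceil,
\]
where $c_0$ is a large enough constant. Then $\E\,G(x^R)\le c\epsilon$. Hence an $\epsilon$-stationary point is found with $\cO(L^2\epsilon^{-3/2})$ calls to $g_\xi$ and $\cO(\epsilon^{-2})$ calls to each of $\nabla g_\xi$ and $\nabla f_\varphi$.
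\end{theorem}

\begin{assumption}[RoS composition]\label{as:ros}
We have $h_g=\frac12\norm{\cdot}^2$, and $\E\norm{(J_\xi-J)(y)-(J_\xi-J)(x)}_F^2\le L_g^2\norm{y-x}^2$ on $\cX$.
\end{assumption}

\begin{corollary}\label{cor:ros}
In Theorem~\ref{thm:smooth}, let Assumption~\ref{as:ros} hold too, and compute $J^k$ by the analogue of \eqref{eq:u} with batch sizes $B$ and $\lceil c_0q\rceil$. Then the same conclusion holds with $\cO(\epsilon^{-3/2})$ calls to $\nabla g_\xi$.
\end{corollary}

\begin{remark}
Assumption~5 of \cite{LD} is phrased for bounded sets, but a single constant appears in the resulting bound, and we read it accordingly. If $\cX$ is bounded, Lipschitz continuity of $\nabla f$ and $\nabla h_f$ on bounded sets is enough for Theorem~\ref{thm:smooth}. Indeed, the proof compares gradients only at pairs with one point in the bounded set $\{g(x)+J(x)(y-x):x,y\in\cX\}$. Pairs at distance at most one are covered by a local constant, and all others by the bounds $C_f$ and $C_{h_f}$.
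\end{remark}

\section{RoR Composition with an Arbitrary Outer Kernel}\label{sec:free}
We now allow $L=\infty$. The proofs for this section are in Appendix~\ref{app:free}.

\subsection{A One-sided Smoothing of the Composition}
By relative smoothness, $P\triangleq f+H$ satisfies $0\le D_P\le2D_H$. Thus $P$ is convex, and it is Lipschitz with constant $C_P\triangleq C_f+C_H$. In the decomposition $f=P-H$, all that is unknown lies in $P$. We smooth $P$, leave $H$ as it is, and use the merit function
\[
\Phi(x)\triangleq P_\mu(g(x))-H(g(x)).
\]
By \eqref{eq:moreau}, $F-\mu C_P^2/2\le\Phi\le F$.

To estimate $\nabla P_\mu(u)$, start from $\bar s_0=0$ and, for $i=0,\dots,B-1$, draw a fresh $\varphi_i$ and set
\begin{equation}\label{eq:s}
\zeta_i=\nabla f_{\varphi_i}(u-\mu\bar s_i)+\nabla H(u-\mu\bar s_i),\qquad \bar s_{i+1}=\frac{i\,\bar s_i+\zeta_i}{i+1}.
\end{equation}
Let $s(u)$ be the projection of $\bar s_B$ onto the ball of radius $C_P$ about the origin. This is classical stochastic approximation \cite{NJLS} applied to the proximal problem. Its accuracy does not depend on $\mu$.

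\begin{lemma}\label{lem:env}
Under Assumption~\ref{as:ror}, $\E\norm{s(u)-\nabla P_\mu(u)}^2\le4C_P^2/B$ for all $u\in\R^d$ and $\mu>0$.
\end{lemma}

\subsection{Proposed Algorithm for an Arbitrary Outer Kernel}
It remains to deal with $\nabla H(g(x^k))$, which cannot be estimated. We make the point $v$ at which $H$ is linearized a variable of the subproblem, and penalize its distance from $u^k$. Given $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:params}
\mu\triangleq\epsilon,\qquad M\triangleq\max\{C_g^2/\epsilon,\ \nu\},\qquad \ell\triangleq\min\{L_fL,\ 2C_H^2/\epsilon^2\}.
\end{equation}

\begin{algorithm}[h]
\caption{RoR algorithm with a free linearization point}\label{alg:free}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\cX$, $\epsilon\in(0,1]$ and integers $K,B,q,B_0,b$
\FOR{$k=0,\dots,K-1$}
\STATE Compute $u^k$ by \eqref{eq:u} and $s^k=s(u^k)$ by \eqref{eq:s}
\STATE Let $J^k$ be the mean of $B$ fresh samples of $J_\xi(x^k)$
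\STATE Find $(x^{k+1},v^k)\in\cX\times\R^d$ whose value is within $\epsilon^2$ of the minimum $Q_k^*$ of
\[
Q_k(y,v)=\ip{s^k-\nabla H(v),J^k(y-x^k)}+\nu D_{h_g}(y,x^k)+M\norm{y-x^k}^2+\ell\norm{v-u^k}^2
\]
\ENDFOR
\RETURN $x^R$, with $R$ uniform on $\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

The analysis rests on two observations. Since $H$ is convex, every choice of $v$ gives a valid upper model of $\Phi$, so the merit function falls by almost $|Q_k^*|$. Since the unknown point $v=g(x^k)$ is one of the candidates, $|Q_k^*|$ is large whenever $x^k$ is far from stationary. The algorithm never has to identify the true candidate. To state the two bounds, let
\[
\cE_k'\triangleq(C_P+C_H)\norm{J^k-J(x^k)}+C_g\norm{s^k-\nabla P_\mu(g(x^k))}.
\]

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:ror} and~\ref{as:L}, Algorithm~\ref{alg:free} satisfies
\[
\Phi(x^{k+1})-\Phi(x^k)\le Q_k^*-\frac M4\norm{\Delta^k}^2+\frac{(\cE_k')^2}{M}+\ell\norm{e^k}^2+2\epsilon^2.
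\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let Assumption~\ref{as:ror} hold, let $\tau\le1/2$, and put $\theta\triangleq\nu/(8M)$. Then
\[
Q_k^*\le-\frac\theta2G(x^k)+\frac{\theta\mu C_P^2}{2}+\frac{(\cE_k')^2}{4M}+\ell\norm{e^k}^2.
\]
\end{lemma}

\begin{theorem}[Sample complexity with an arbitrary kernel]\label{thm:free}
Let Assumptions~\ref{as:ror} and~\ref{as:L} hold with $L\in[1,\infty]$, and let $\tau\in(0,1/2]$ and $\epsilon\in(0,1]$. Put $\Lambda\triangleq\ell+\epsilon^{-1}$ and run Algorithm~\ref{alg:free} with
\[
K=\lceil\epsilon^{-2}\rceil,\quad B=\lceil\epsilon^{-1}\rceil,\quad q=\lceil\epsilon^{-3/2}\rceil,\quad B_0=\lceil\Lambda\epsilon^{-2}\rceil,\quad b=\lceil c_0\Lambda\epsilon q\rceil,
\]
where $c_0$ is a large enough constant. Then $\E\,G(x^R)\le c\epsilon$. Hence an $\epsilon$-stationary point is found with
\[
\cO\big((\min\{L,\epsilon^{-2}\}+\epsilon^{-1})\,\epsilon^{-5/2}\big)
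\]
calls to $g_\xi$ and $\cO(\epsilon^{-3})$ calls to each of $\nabla g_\xi$ and $\nabla f_\varphi$. In particular, $\cO(\epsilon^{-9/2})$ calls suffice under Assumption~\ref{as:ror} alone.
\end{theorem}

\begin{remark}
Minimizing $Q_k$ takes no oracle calls, but $Q_k$ is in general not convex in $v$. Theorem~\ref{thm:free} therefore bounds samples and not arithmetic operations. Proposition~\ref{prop:blackbox} shows that no algorithm with such a guarantee can work with a dimension-free number of evaluations of the kernel.
\end{remark}

\section{Lower Bounds for the RoR Composition}\label{sec:lower}

\subsection{Oracle Model}
An algorithm is given $\cX$, $x^0$, both kernels and all constants, and may be randomized. There is a hidden list of independent samples of $\xi$ and $\varphi$. In one call, the algorithm names an entry of the list, new or used before, and a point. It receives $g_\xi(x)$ and $J_\xi(x)$ for $x\in\cX$, or $f_\varphi(u)$ and $\nabla f_\varphi(u)$ for $u\in\R^d$. The algorithms above and those of \cite{LD} fit this model.

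Let $\cC(\epsilon,L)$ be the least number of calls with which some algorithm returns an $\epsilon$-stationary point on every instance, of any dimension, that satisfies Assumptions~\ref{as:ror} and~\ref{as:L}.

Our instances hide $T$ indices $\kappa=(\kappa_1,\dots,\kappa_T)\in[N]^T$, and the data given to the algorithm do not depend on $\kappa$. The outer function is deterministic, and $\xi\in\{0,1\}^T$ has independent Bernoulli($p$) entries. The following is a discrete form of the chain argument of \cite{ACD}. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:hide}
Suppose that each query point is assigned sets $I_1,\dots,I_T\subseteq[N]$ of size at most $s$, independently of $\kappa$, with the following property for each $0\le j<T$. If $\kappa_i\notin I_i$ for all $i>j$, then the answer is a fixed function of the query, of $\kappa_1,\dots,\kappa_j$, of $\xi_1,\dots,\xi_j$, and of the product $\xi_{j+1}\kappa_{j+1}$.

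Let $N\ge4Ts(1+T/(4p))$. Then for every algorithm that makes at most $T/(4p)$ calls, there is a $\kappa$ for which its output $\bar x$ satisfies $\kappa_T\notin I_T(\bar x)$ with probability at least $1/2$.
\end{lemma}

\subsection{The Hard Instance}
From now on, $C$ and $C_1$ denote universal constants. Fix a nondecreasing $C^\infty$ function $\alpha$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $A\triangleq\max\alpha'$ and $\beta(s)\triangleq\int_{-\infty}^s\alpha$.

The instance has about $1/a$ stages, where $a$ is of order $\sqrt\epsilon$. In each stage, one hidden coordinate of a simplex has slope $-a$ once it exceeds a small threshold of order $r$. The kernel bends at this threshold in \emph{every} coordinate, so it does not reveal the hidden one. A signal of size $\delta$ in $g$ shifts the hidden coordinate past its threshold. As a result, no point is stationary until the stage is completed, and yet the signal is seen only once in $\delta^{-2}$ samples. The main task is to keep the kernel Lipschitz while $\delta$ is as small as $a^4$.

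The first ingredient selects the current stage.

\begin{lemma}\label{lem:theta}
For $z\in\R^T$, let $W_j(z)\triangleq(1-\alpha(z_j))\prod_{i<j}\alpha(z_i)$. Then $W\ge0$, $\norm{W}_1\le1$, $\norm{\partial_iW}_1\le2A$, and for all $\dot z\in\R^T$,
\[
\norm{DW[\dot z]}_1\le C\norm{\dot z},\quad \norm{D^2W[\dot z,\dot z]}_1\le C\norm{\dot z}^2,\quad
\sum_j\norm{\nabla W_j}^2\le C,\quad \sum_j\norm{\nabla^2W_j\,\dot z}^2\le C\norm{\dot z}^2.
\]
If $z_i\ge1/2$ for $i<j$ and $z_j\le1/4$, then $W(z)$ is the $j$th unit vector and $DW(z)=0$.
\end{lemma}

The second ingredient is the kernel. Its Lipschitz constant is independent of the number of coordinates, because the common threshold rises when too many coordinates are active.

\begin{lemma}\label{lem:kernel}
Let $m\ge1$, let $n'$ be a positive integer, and let $\cB\triangleq\{w\in\R^{n'}:\norm{w}_1\le2m\}$. There is a convex $C^\infty$ function $\sigma\ge0$, vanishing on $\cB$, with the following properties. For $w,t\in\R^{n'}$, define
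\begin{gather*}
\pi_i(t)\triangleq\alpha(t_i)\big(1-\alpha(\norm{t}^2/8)\big),\qquad
\vartheta_i\triangleq w_i+\pi_i(t)-\sigma(w),\qquad \psi_i\triangleq\beta(\vartheta_i),\\
\bar h(w,t)\triangleq\sum_{i=1}^{n'}\psi_i(w,t)+162\,m\,\sigma(w)+C_1\sqrt{1+\norm{t}^2}.
\end{gather*}
Then, for every $S\subseteq[n']$ and $\psi_S\triangleq\sum_{i\in S}\psi_i$:
\begin{enumerate}[label=(\alph*)]
\item the set $I(w,t)\triangleq\{i:\vartheta_i\ge1/4\}$ has at most $81m$ elements;
\item the functions $\bar h$ and $\bar h\pm\psi_S$ are convex, and $\nabla^2\bar h\preceq C\,\mathrm{Id}$;
\item both $\bar h$ and $\psi_S$ have $w$-gradient of norm at most $C\sqrt m$ and $t$-gradient of norm at most $C$.
\end{enumerate}
\end{lemma}

Let $C_0\ge1$ be a large universal constant, $L\ge C_0$ and $a\in(0,1/2]$. Set
\begin{equation}\label{eq:scales}
m=\min\Big\{\frac L{C_0},\frac1{a^2}\Big\},\quad m'=\min\Big\{\frac L{C_0},\frac1{a^4}\Big\},\quad r=\frac am,\quad \delta=\frac a{\sqrt{mm'}},\quad p=\delta^2,\quad T=\Big\lfloor\frac1a\Big\rfloor.
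\end{equation}
Let $\Sigma\subset\R^N$ be the probability simplex, with vertices $\mathbf e_1,\dots,\mathbf e_N$. Take $\cX=(a\Sigma)^T\times\Sigma^T$, any fixed $x^0\in\cX$, and $h_g=\frac12\norm{\cdot}^2$. Write $x=(y^1,\dots,y^T,z^1,\dots,z^T)$, and denote the hidden coordinates by $\hat y_j\triangleq y^j_{\kappa_j}$ and $\hat z_j\triangleq z^j_{\kappa_j}$. With $\Gamma(s,s')\triangleq\beta(s')+\alpha(s)(s'-\beta(s'))$, define
\begin{equation}\label{eq:hardg}
g_\xi(x)\triangleq\Big(-a^2\sum_{j=1}^T\Gamma\big(\tfrac{\hat y_j}a,\tfrac{\hat z_j}a\big),\ \ \big(W_j(\hat z)\,y^j\big)_{j\le T},\ \ \big(\tfrac{\delta\xi_j}{p}W_j(\hat z)\,\mathbf e_{\kappa_j}\big)_{j\le T}\Big).
\end{equation}
We call the three blocks $(\gamma,w,t)\in\R\times\R^{TN}\times\R^{TN}$. Apply Lemma~\ref{lem:kernel} with index set $[T]\times[N]$ and $S=\{(j,\kappa_j):j\le T\}$, and set
\begin{equation}\label{eq:hardf}
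f(\gamma,w,t)\triangleq\gamma-ar\,\psi_S(w/r,t/\delta),\qquad h_f(\gamma,w,t)\triangleq ar\,\bar h(w/r,t/\delta).
\end{equation}

\begin{lemma}\label{lem:valid}
If $C_0$ is large enough, this instance satisfies Assumption~\ref{as:L}, and it satisfies Assumptions~\ref{as:ror} and~\ref{as:ros} with all constants equal to $C_0$. It also satisfies the hypothesis of Lemma~\ref{lem:hide} with $s=81m+8/a$, where $I_j(x)=\{i:\max\{y^j_i,z^j_i\}\ge a/4\}$ for $x\in\cX$.
\end{lemma}

Where a kernel is strongly curved, the Bregman measure can be small even though the gradient is not. The next lemma excludes such points.

\begin{lemma}\label{lem:large}
There are $a_0,c_1>0$, depending only on $L_f/\tau$ and $\nu$, such that for $a\le a_0$, every $x\in\cX$ with $\hat z_T<1/2$ satisfies $\norm{\tilde x-x}\ge c_1a$.
\end{lemma}

\subsection{Optimal Sample Complexity}

\begin{theorem}[Lower bound]\label{thm:lower}
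Let all constants of Assumption~\ref{as:ror} be at least $C_0$, and let $\tau\in(0,1]$. There are constants $c,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $L\in[1,\infty]$,
\[
\cC(\epsilon,L)\ge c\big(\epsilon^{-2}+\epsilon^{-3/2}\min\{L,\epsilon^{-1}\}\min\{L,\epsilon^{-2}\}\big).
\]
The hard instances are $C^\infty$, and their dimension is polynomial in $1/\epsilon$. For $L\ge C_0$, the second term is a lower bound already for RoS compositions with a deterministic outer function.
\end{theorem}

Using Theorem~\ref{thm:smooth} for $L\le\epsilon^{-1}$ and Theorem~\ref{thm:free} for $L>\epsilon^{-1}$, we obtain the main result.

\begin{corollary}[Minimax sample complexity]\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, suppose that $\tau\le1/2$ or $L\le\epsilon^{-1}$. Then
\[
\cC(\epsilon,L)=\begin{cases}
\Theta(\epsilon^{-2}),&1\le L\le\epsilon^{-1/4},\\
\Theta(L^2\epsilon^{-3/2}),&\epsilon^{-1/4}\le L\le\epsilon^{-1},\\
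\Theta(L\,\epsilon^{-5/2}),&\epsilon^{-1}\le L\le\epsilon^{-2},\\
\Theta(\epsilon^{-9/2}),&\epsilon^{-2}\le L\le\infty.
\end{cases}
\]
\end{corollary}

In particular, no algorithm attains the rate $\cO(\epsilon^{-3})$ of \cite{LD} with a constant independent of $L$. The complexity stays finite as $L\to\infty$ only because the kernel is known.

\begin{proposition}\label{prop:blackbox}
In the setting of Theorem~\ref{thm:lower}, let $L=\infty$. Suppose that $h_f$ is available only through counted calls that return $h_f(u)$ and $\nabla h_f(u)$. Then for $\epsilon\le\epsilon_0$, no finite number of calls suffices for all instances.
\end{proposition}

\section{Conclusions}
We have determined the sample complexity of the RoR composition as a function of the accuracy and of the smoothness of the outer kernel. It is of order $\epsilon^{-2}$ for a fixed smoothness constant, and it rises to $\epsilon^{-9/2}$ when no such constant is assumed. The bounds are tight for the total number of calls; we have not determined the optimal count for each oracle separately. The lower bound uses a polyhedral feasible set and high dimension, so unconstrained or low-dimensional problems may be easier. It also remains open whether Theorem~\ref{thm:free} extends to $\tau\in(1/2,1]$, and for which kernels its subproblem can be solved efficiently.

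\appendix

\section{Proofs for a Smooth Outer Kernel}\label{app:smooth}

\subsection{Proof of Lemma \ref{lem:spider}}
Integrating $J_\xi$ along a segment gives $\E\norm{g_\xi(y)-g_\xi(x)}^2\le C_g^2\norm{y-x}^2$. If $q$ divides $k$, then $\E\norm{e^k}^2\le\sigma_g^2/B_0$. Otherwise, given the past, $e^k-e^{k-1}$ is a mean of $b$ independent centered vectors, so
\[
\E\norm{e^k}^2\le\E\norm{e^{k-1}}^2+\frac{C_g^2}{b}\E\norm{\Delta^{k-1}}^2.
\]
Unroll this to the start of the epoch and sum over $k$. Each step is counted at most $q$ times. \qed

\subsection{Proof of Lemma \ref{lem:smoothstep}}
Since $|D_f(v,u)|\le D_H(v,u)\le\frac{L_fL}{2}\norm{v-u}^2$ on $\R^d$, the gradient $\nabla f$ is $L_fL$-Lipschitz. The function $D_H(v+w,v)$ is $2C_H$-Lipschitz in $w$. It is also $2L_fL\norm{w}$-Lipschitz in $v$, because it equals $\int_0^1\ip{\nabla H(v+sw)-\nabla H(v),w}\,ds$.

In $\hat U_k$, first replace $J^k$ by $J(x^k)$, then $s^k$ by $\nabla f(u^k)$, and then $u^k$ by $g(x^k)$. The three changes give
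\begin{equation}\label{eq:compare}
|\hat U_k(y)-U_{x^k}(y)|\le\cE_k\norm{y-x^k}\qquad\text{for all }y\in\cX.
\end{equation}
Let $\hat G\triangleq-\hat U_k(x^{k+1})$. Strong convexity gives $\nu\norm{\Delta^k}^2\le2\hat G$. By Lemma~\ref{lem:model}, \eqref{eq:compare} and Young's inequality,
\[
F(x^{k+1})-F(x^k)\le-\hat G+\cE_k\sqrt{2\hat G/\nu}\le-\hat G/2+\cE_k^2/\nu.
\]
Applying \eqref{eq:compare} at the minimizer of $U_{x^k}$ gives in the same way
\[
\hat G\ge G(x^k)-\cE_k\sqrt{2G(x^k)/\nu}\ge G(x^k)/2-\cE_k^2/\nu.
\]
Hence $G(x^k)+\nu\norm{\Delta^k}^2\le4\hat G+2\cE_k^2/\nu\le8(F(x^k)-F(x^{k+1}))+10\cE_k^2/\nu$. \qed

\subsection{Proofs of Theorem \ref{thm:smooth} and Corollary \ref{cor:ros}}
Given all earlier samples, including those in $u^k$ and $J^k$, the vector $s^k$ has second moment at most $C_f^2$ and variance at most $C_f^2/B$. Therefore
\[
\E\,\cE_k^2\le c\big(\E\norm{J^k-J(x^k)}^2+1/B+L^2\,\E\norm{e^k}^2\big).
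\]
All these expectations are finite by induction on $k$, since $\hat U_k(x^{k+1})\le0$ implies $\norm{\Delta^k}\le2\norm{J^k}\norm{s^k}/\nu$. Now sum Lemma~\ref{lem:smoothstep} over $k$, and use $\E\norm{J^k-J(x^k)}^2\le C_g^2/B$ and Lemma~\ref{lem:spider}:
\[
\sum_k\E\,G(x^k)+\nu\sum_k\E\norm{\Delta^k}^2\le8\Delta_F+cK\Big(\frac1B+\frac{L^2}{B_0}\Big)+\frac{cL^2q}{b}\sum_k\E\norm{\Delta^k}^2.
\]
For large $c_0$, the last term is absorbed on the left. The other terms on the right are bounded by a constant, so $\E\,G(x^R)\le c/K\le c\epsilon$.

The algorithm makes $KB=\cO(\epsilon^{-2})$ calls to each gradient oracle and at most $\lceil K/q\rceil B_0+2Kb=\cO(L^2\epsilon^{-3/2})$ calls to $g_\xi$. By Lemma~\ref{lem:model}, dividing $\epsilon$ by a constant gives an $\epsilon$-stationary point.

Under Assumption~\ref{as:ros}, the proof of Lemma~\ref{lem:spider} applies to the Jacobians in the Frobenius norm and gives
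\[
\sum_k\E\norm{J^k-J(x^k)}_F^2\le\frac{KC_g^2}{B}+\frac{L_g^2}{c_0}\sum_k\E\norm{\Delta^k}^2.
\]
The new term is also absorbed for large $c_0$. The number of Jacobian calls is at most $\lceil K/q\rceil B+2K\lceil c_0q\rceil=\cO(\epsilon^{-3/2})$. \qed

\section{Proofs for an Arbitrary Outer Kernel}\label{app:free}

\subsection{Proof of Lemma \ref{lem:env}}
Let $s^*=\nabla P_\mu(u)=\nabla P(u-\mu s^*)$ and $Y_i=i(\bar s_i-s^*)$. Then $Y_0=0$ and $Y_{i+1}=Y_i+\zeta_i-s^*$. Since $\nabla P$ is monotone,
\[
\E\ip{Y_i,\zeta_i-s^*}=i\,\E\ip{\bar s_i-s^*,\nabla P(u-\mu\bar s_i)-\nabla P(u-\mu s^*)}\le0.
\]
Moreover, $\E\norm{\zeta_i}^2\le C_P^2$ and $\norm{s^*}\le C_P$. Thus $\E\norm{Y_{i+1}}^2\le\E\norm{Y_i}^2+4C_P^2$, and so $\E\norm{\bar s_B-s^*}^2\le4C_P^2/B$. The projection does not increase the distance to $s^*$. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
Write $x=x^k$, $u=g(x)$ and $J=J(x)$. Since $\norm{s^k-\nabla H(v)}\le C_P+C_H$, we have, for all $y$ and $v$ simultaneously,
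\begin{equation}\label{eq:uniform}
\big|\ip{s^k-\nabla H(v),J^k(y-x)}-\ip{\nabla P_\mu(u)-\nabla H(v),J(y-x)}\big|\le\cE_k'\norm{y-x}.
\end{equation}
Next, $D_H(u,v)\le\frac{L_fL}2\norm{u-v}^2$ if $L<\infty$. In all cases, as in \cite{DGN}, $D_H(u,v)\le2C_H\norm{u-v}\le\epsilon^2+C_H^2\norm{u-v}^2/\epsilon^2$. By the choice of $\ell$ in \eqref{eq:params},
\begin{equation}\label{eq:DH}
D_H(u,v)\le\epsilon^2+\tfrac\ell2\norm{u-v}^2\le\epsilon^2+\ell\norm{e^k}^2+\ell\norm{v-u^k}^2.
\end{equation}

Now take $y=x^{k+1}$ and $v=v^k$. Smoothness of $P_\mu$, the bound $M\ge C_g^2/\mu$, and convexity of $H$ give
\begin{align*}
P_\mu(g(y))-P_\mu(u)&\le\ip{\nabla P_\mu(u),g(y)-u}+\tfrac M2\norm{\Delta^k}^2,\\
H(g(y))-H(u)&\ge\ip{\nabla H(v),g(y)-u}-D_H(u,v).
\end{align*}
Subtract the second line from the first. Since $\norm{g(y)-u-J\Delta^k}\le L_gD_{h_g}(y,x)$ and $(C_P+C_H)L_g=\lambda\le\nu$,
\[
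\Phi(y)-\Phi(x)\le\ip{\nabla P_\mu(u)-\nabla H(v),J\Delta^k}+\nu D_{h_g}(y,x)+\tfrac M2\norm{\Delta^k}^2+D_H(u,v).
\]
By \eqref{eq:uniform} and \eqref{eq:DH}, the right side is at most
\[
Q_k(y,v)+\cE_k'\norm{\Delta^k}-\tfrac M2\norm{\Delta^k}^2+\ell\norm{e^k}^2+\epsilon^2.
\]
It remains to use $Q_k(y,v)\le Q_k^*+\epsilon^2$ and $\cE_k'\norm{\Delta^k}\le\frac M4\norm{\Delta^k}^2+(\cE_k')^2/M$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
Keep the notation above and let $w=J(\tilde x-x)$. Convexity of $P_\mu$, \eqref{eq:moreau} and $D_P\le2D_H$ give
\[
\ip{\nabla P_\mu(u),w}\le P(u+w)-P(u)+\frac{\mu C_P^2}{2}
\le\ip{\nabla f(u)+\nabla H(u),w}+2D_H(u+w,u)+\frac{\mu C_P^2}{2}.
\]
Since $2\le1/\tau$, it follows that
\begin{equation}\label{eq:key}
\ip{\nabla P_\mu(u)-\nabla H(u),w}+\nu D_{h_g}(\tilde x,x)\le-G(x)+\mu C_P^2/2.
\end{equation}
Evaluate $Q_k$ at $v=u$ and $y=x+\theta(\tilde x-x)$. This point is feasible because $\theta\le1/8$, and $D_{h_g}(y,x)\le\theta D_{h_g}(\tilde x,x)$ by convexity. By \eqref{eq:uniform} and \eqref{eq:key},
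\begin{align*}
Q_k^*&\le-\theta G(x)+\theta\mu C_P^2/2+\theta\cE_k'\norm{\tilde x-x}+M\theta^2\norm{\tilde x-x}^2+\ell\norm{e^k}^2\\
&\le-\theta G(x)+\theta\mu C_P^2/2+\frac{(\cE_k')^2}{4M}+2M\theta^2\norm{\tilde x-x}^2+\ell\norm{e^k}^2.
\end{align*}
Finally, Lemma~\ref{lem:model} gives $2M\theta^2\norm{\tilde x-x}^2\le4M\theta^2G(x)/\nu=\theta G(x)/2$. \qed

\subsection{Proof of Theorem \ref{thm:free}}
By Lemma~\ref{lem:env} and the $(1/\epsilon)$-Lipschitz continuity of $\nabla P_\mu$,
\[
\E(\cE_k')^2\le c\big(1/B+\epsilon^{-2}\,\E\norm{e^k}^2\big).
\]
Both $M$ and $1/\theta$ are of order $1/\epsilon$, and $\Phi(x^0)-\Phi(x^K)\le\Delta_F+C_P^2/2$. Combining Lemmas~\ref{lem:descent} and~\ref{lem:test}, summing over $k$, and applying Lemma~\ref{lem:spider}, we get
\begin{align*}
\frac\theta2\sum_k\E\,G(x^k)+\frac M4\sum_k\E\norm{\Delta^k}^2
&\le c+cK\epsilon^2+c\Lambda\sum_k\E\norm{e^k}^2\\
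&\le c+cK\Big(\epsilon^2+\frac{\Lambda}{B_0}\Big)+\frac{c\Lambda q}{b}\sum_k\E\norm{\Delta^k}^2.
\end{align*}
The last sum is finite: since $Q_k^*\le Q_k(x^k,u^k)=0$, we have $M\norm{\Delta^k}^2\le(C_P+C_H)\norm{J^k}\norm{\Delta^k}+\epsilon^2$. Its coefficient is at most $c/(c_0\epsilon)$, which is at most $M/4$ for large $c_0$. The other terms on the right are bounded by a constant. Hence $\E\,G(x^R)\le c/(\theta K)\le c\epsilon$.

The algorithm makes $KB=\cO(\epsilon^{-3})$ calls to each gradient oracle and at most $\lceil K/q\rceil B_0+2Kb=\cO(\Lambda\epsilon^{-5/2})$ calls to $g_\xi$. Dividing $\epsilon$ by a constant and using Lemma~\ref{lem:model} finishes the proof. \qed

\section{Lower Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:hide}}
Draw $\kappa$ uniformly from $[N]^T$ and condition on the internal randomness of the algorithm. Attach a fresh dummy sample $\xi$ to each outer call.

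Run the algorithm against a simulator with a counter $j$, initially $0$. On each call, the simulator reads the bits $\xi_1,\dots,\xi_{j+1}$ of the named sample, and it reads $\kappa_{j+1}$ only if $\xi_{j+1}=1$. It answers with the fixed function of the hypothesis. It then increases $j$ by one if $\xi_{j+1}=1$, and stops if $j=T$.

Given all that has been read, the unread bits and indices keep their original independent distributions. When the counter equals $j$, the bit $\xi_{j+1}$ of any sample is either unread or known to be $0$. So each call increases the counter with conditional probability at most $p$. The expected final counter is at most $T/4$, and the counter reaches $T$ with probability at most $1/4$.

When the counter equals $j$, the indices $\kappa_{j+1},\dots,\kappa_T$ are unread. The next query, or the output, therefore has $\kappa_i\in I_i$ for some $i>j$ with conditional probability at most $Ts/N$. By the choice of $N$, this happens at some time with probability at most $1/4$.

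If neither event occurs, the simulated run coincides with the true run, by induction on the calls, and $\kappa_T\notin I_T(\bar x)$. This has probability at least $1/2$ on average over $\kappa$ and the internal randomness, and hence for some $\kappa$. \qed

\subsection{Proof of Lemma \ref{lem:theta}}
Write $\alpha_i=\alpha(z_i)$, and consider independent trials with success probabilities $\alpha_i$. Then $W_j$ is the probability that the first failure is at trial $j$, so $W\ge0$ and $\norm{W}_1\le1$.

The map $W$ is affine in each $\alpha_i$, so $\partial W/\partial\alpha_i$ is the difference of its values at $\alpha_i=1$ and $\alpha_i=0$. These two vectors agree in the entries $j<i$, and the other entries of each sum to at most $\prod_{k<i}\alpha_k$. For $i<l$, the vector $\partial W/\partial\alpha_l$ vanishes at $\alpha_i=0$, so $\partial^2W/\partial\alpha_i\partial\alpha_l$ is its value at $\alpha_i=1$. Hence
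\[
\Big\|\frac{\partial W}{\partial\alpha_i}\Big\|_1\le2\prod_{k<i}\alpha_k,\qquad
\Big\|\frac{\partial^2W}{\partial\alpha_i\partial\alpha_l}\Big\|_1\le2\prod_{k<l,\,k\ne i}\alpha_k.
\]
In particular, $\norm{\partial_iW}_1\le2A$ and $\norm{\partial_i^2W}_1\le C$. Since $1-\alpha$ is nonnegative with bounded second derivative, $(\alpha')^2\le C(1-\alpha)$. Therefore
\begin{align*}
\sum_i\norm{\partial_iW}_1^2&\le C\sum_i(1-\alpha_i)\prod_{k<i}\alpha_k\le C,\\
\sum_{i<l}\norm{\partial_i\partial_lW}_1^2&\le C\sum_{i<l}(1-\alpha_i)(1-\alpha_l)\prod_{k<l,\,k\ne i}\alpha_k\le C.
\end{align*}
In the second line, the summand is the probability that the first two failures are at $i$ and $l$. The four stated bounds now follow from the Cauchy--Schwarz inequality, with the diagonal second derivatives treated separately.

For the last claim, $\alpha'(z_i)=0$ for $i\le j$, and $\partial W/\partial\alpha_i$ contains the factor $\alpha_j=0$ for $i>j$. \qed

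\subsection{Proof of Lemma \ref{lem:kernel}}
The function $(\dist(w,\cB)/\sqrt m-1/16)_+$ is convex and $m^{-1/2}$-Lipschitz, and it vanishes within distance $1/16$ of $\cB$. Take its Moreau envelope with parameter $m/8$. Let $\sigma$ be the convolution of this envelope with an even $C^\infty$ probability density supported in the ball of radius $1/16$. Then $\sigma$ is convex, nonnegative and zero on $\cB$. By \eqref{eq:moreau} and Jensen's inequality,
\begin{equation}\label{eq:sigma}
\sigma(w)\ge\frac{\dist(w,\cB)}{\sqrt m}-\frac18,\qquad \norm{\nabla\sigma}\le\frac1{\sqrt m},\qquad 0\preceq\nabla^2\sigma\preceq\frac8m\mathrm{Id}.
\end{equation}
If $\norm{t}\ge2$, all $\pi_i$ vanish at $t$ together with their derivatives. If $\norm{t}<2$, at most $64$ coordinates have $t_i\ge1/4$, and all other $\pi_i$ vanish near $t$. Consequently,
\begin{equation}\label{eq:pi}
\sum_i\big(\pi_i+\norm{\nabla\pi_i}+\norm{\nabla^2\pi_i}\big)\le C\cdot\mathbf 1\{\norm{t}<2\}.
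\end{equation}

(a) By \eqref{eq:sigma}, we can write $w=w'+w''$ with $w'\in\cB$ and $\norm{w''}\le\sqrt m\,(\sigma(w)+1/8)$. If $\vartheta_i\ge1/4$ and $\pi_i=0$, then $w_i'\ge1/8$ or $w_i''\ge\sigma(w)+1/8$. These two inequalities hold for at most $16m$ and $m$ indices, respectively. So $|I|\le17m+64\le81m$.

(b) For $i\notin I$, the function $\psi_i$ vanishes near $(w,t)$. For $i\in I$,
\[
\nabla^2\psi_i=\alpha'(\vartheta_i)\nabla\vartheta_i\nabla\vartheta_i^\top+\alpha(\vartheta_i)\big(\nabla^2\pi_i-\nabla^2\sigma\big),
\]
where all derivatives are taken in $(w,t)$. In $\bar h$ and in $\bar h\pm\psi_S$, each $\psi_i$ has a coefficient in $[0,2]$. The rank-one terms are positive semidefinite. The terms $-\nabla^2\sigma$ have total weight at most $2|I|\le162m$, and are compensated by $162m\sigma$. The Hessian of $\sqrt{1+\norm{t}^2}$ in $t$ is at least $5^{-3/2}\mathrm{Id}$ for $\norm{t}\le2$. By \eqref{eq:pi}, a large universal $C_1$ therefore compensates the terms $\nabla^2\pi_i$. This proves convexity.

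The upper bound on $\nabla^2\bar h$ follows from \eqref{eq:sigma}, \eqref{eq:pi} and
\[
\sum_{i\in I}\ip{\nabla\vartheta_i,(\dot w,\dot t)}^2\le3\Big(\norm{\dot w}^2+C\norm{\dot t}^2+\frac{|I|}{m}\norm{\dot w}^2\Big).
\]

(c) We have $\norm{\nabla_w\psi_S}\le\sqrt{|I|}+|I|/\sqrt m\le C\sqrt m$, and $\norm{\nabla_t\psi_S}\le C$ by \eqref{eq:pi}. This includes $S=[n']$. The two other terms of $\bar h$ obey the same bounds. \qed

\subsection{Proof of Lemma \ref{lem:valid}}
\emph{Outer function.} By \eqref{eq:scales}, $1\le m\le a^{-2}$ and $1\le m'/m\le a^{-2}$. Hence
\[
a\sqrt m\le1,\qquad \frac{ar}{\delta}=a\sqrt{m'/m}\le1,\qquad \frac{ar}{r^2}=m,\qquad\frac{ar}{\delta^2}=m'.
\]
By Lemma~\ref{lem:kernel}, $f$ and $h_f$ are $C$-Lipschitz, $|D_f|\le D_{h_f}$, and $0\preceq\nabla^2h_f\preceq Cm'\,\mathrm{Id}$. The constant $C$ does not depend on $C_0$, so $Cm'\le L$ once $C_0\ge C$. The kernel does not depend on $\kappa$.

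\emph{Inner function.} For $s'\ge0$ we have $0\le s'-\beta(s')\le1/2$. So on this half-plane, $\Gamma$ has bounded first and second derivatives, and $0\le\Gamma(s,s')\le s'$. On $\cX$, the first block $\gamma$ of $g$ therefore takes values in $[-1,0]$, has gradient of norm at most $Ca\sqrt T\le C$, and has a bounded block-diagonal Hessian.

Since $\norm{y^j}\le a$, Lemma~\ref{lem:theta} bounds the first two derivatives of the other two blocks of $g$ by $C$ in operator norm. The noise $g_\xi-g$ has entries $\delta(\xi_j/p-1)W_j(\hat z)$, and $\E[\delta^2(\xi_j/p-1)^2]\le1$. Hence
\[
\E\norm{g_\xi-g}^2\le1,\qquad \E\norm{J_\xi-J}_F^2\le\sum_j\norm{\nabla W_j}^2\le C,\qquad
\E\norm{D(J_\xi-J)[\dot x]}_F^2\le C\norm{\dot x}^2.
\]
Integrating along segments gives Assumptions~\ref{as:ror}(a) and~\ref{as:ros}.

On $g(\cX)$ we have $w\ge0$ and $\norm{w}_1\le a$. Since $\beta(s)\le s_+$ and $\sigma\ge0$, inequality \eqref{eq:pi} gives $0\le ar\,\psi_S\le a^2+Car$ there. So $-C\le F\le0$ on $\cX$.

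\emph{Hidden indices.} For an outer query, let $I_j=\{i:(j,i)\in I(w/r,t/\delta)\}$, which has at most $81m$ elements. If $\kappa_i\notin I_i$ for all $i>j$, the terms of $\psi_S$ with $i>j$ vanish near the query. The answer then depends only on $\kappa_1,\dots,\kappa_j$.

For an inner query, $|I_j(x)|\le4+4/a\le8/a$. If $\kappa_i\notin I_i(x)$ for all $i>j$, then near $x$ the terms of $\gamma$ with $i>j$ vanish, $W_i=0$ for $i>j+1$, and $W_{j+1}=\prod_{i\le j}\alpha(\hat z_i)$. By \eqref{eq:hardg}, $g_\xi$ near $x$ is then determined by the quantities allowed in Lemma~\ref{lem:hide}. \qed

\subsection{Proof of Lemma \ref{lem:large}}
Put $\rho=L_f/\tau$ and $\Delta=\tilde x-x$. Suppose that $\norm{\Delta}<c_1a$, where $c_1\le1$ and $a\le a_0$ are small. Write $u=g(x)=(\gamma,w,t)$ and $\tilde u=u+J(x)\Delta=(\tilde\gamma,\tilde w,\tilde t)$. The gradient of $U_x$ at $\tilde x$ is
\[
Z=J(x)^\top\zeta+\nu\Delta,\qquad \zeta=(1,\zeta^w,\zeta^t)\triangleq\nabla f(u)+\rho\big(\nabla h_f(\tilde u)-\nabla h_f(u)\big).
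\]
By optimality, in each simplex of $\cX$, the point $\tilde x$ is supported on the coordinates at which $Z$ is smallest.

We have $\norm{w}_1\le a$, and Lemma~\ref{lem:theta} gives $\norm{\tilde w}_1\le a(1+C\norm{\Delta})\le2a$. So $w/r$ and $\tilde w/r$ lie in $\cB$, where $\sigma$ and $\nabla\sigma$ vanish. Let $\vartheta$ and $\tilde\vartheta$ denote the values at $(w/r,t/\delta)$ and $(\tilde w/r,\tilde t/\delta)$. Then
\begin{equation}\label{eq:zeta}
\zeta^w_{l,i}=-a\,\mathbf 1\{i=\kappa_l\}\,\alpha(\vartheta_{l,i})+\rho a\big(\alpha(\tilde\vartheta_{l,i})-\alpha(\vartheta_{l,i})\big).
\end{equation}
Thus $\norm{\zeta^w}_\infty\le(1+\rho)a$. Also, $\delta\norm{\zeta^t}\le C(1+\rho)ar\le C(1+\rho)a^2$ by Lemma~\ref{lem:kernel}(c).

Let $j$ be the first index with $\hat z_j<1/2$. We distinguish two cases.

\emph{Case 1: $\max\{\hat y_j,\hat z_j\}\ge a/2$.} Since $\partial_{s'}\Gamma=1-(1-\alpha(s))(1-\alpha(s'))$, we have $\partial\gamma/\partial\hat z_j=-a$. In the block $z^j$, the vector $J(x)^\top\zeta$ vanishes except at coordinate $\kappa_j$. There it equals
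\[
-a+\sum_l\partial_jW_l(\hat z)\big(\ip{\zeta^w_{l,\cdot},y^l}+\delta\zeta^t_{l,\kappa_l}\big)\le-a+C(1+\rho)a^2\le-a/2,
\]
provided $a_0$ is small. If $\nu c_1\le1/4$, then $\kappa_j$ is the unique smallest coordinate of $Z$ in this block. So $\tilde z^j=\mathbf e_{\kappa_j}$ and $\norm{\Delta}>1/2$, a contradiction.

\emph{Case 2: $\hat y_j,\hat z_j<a/2$.} Since $a/2\le1/4$, Lemma~\ref{lem:theta} shows that $W(\hat z)$ is the $j$th unit vector and $DW(\hat z)=0$. Hence the $j$th blocks of $w$ and $\tilde w$ are $y^j$ and $\tilde y^j$, and $t/\delta=\tilde t/\delta$ is the unit vector at $(j,\kappa_j)$. It follows that
\[
\vartheta_{j,i}=y^j_i/r+\mathbf 1\{i=\kappa_j\},\qquad \tilde\vartheta_{j,i}=\tilde y^j_i/r+\mathbf 1\{i=\kappa_j\}.
\]
Let $Z_i$ be the coordinates of $Z$ in the block $y^j$. By \eqref{eq:zeta}, $\partial\gamma/\partial\hat y_j\le0$ and $\nu\norm{\Delta}\le a/4$,
\[
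Z_{\kappa_j}\le-\frac{3a}4,\qquad Z_i\ge\rho a\big(\alpha(\tilde y^j_i/r)-\alpha(y^j_i/r)\big)-\frac a4\quad(i\ne\kappa_j).
\]
Suppose that $i\ne\kappa_j$ and $\tilde y^j_i>0$. Then $Z_i\le Z_{\kappa_j}$, so $\alpha(y^j_i/r)-\alpha(\tilde y^j_i/r)\ge1/(2\rho)$. This forces both $\tilde y^j_i<r/2$ and $y^j_i-\tilde y^j_i\ge r/(2A\rho)$. Therefore
\begin{equation}\label{eq:release}
\tilde y^j_i\le A\rho\,(y^j_i-\tilde y^j_i)\qquad\text{for all }i\ne\kappa_j,
\end{equation}
the case $\tilde y^j_i=0$ being trivial. Both $y^j$ and $\tilde y^j$ have total mass $a$. Summing \eqref{eq:release} gives $a-\tilde y^j_{\kappa_j}\le A\rho(\tilde y^j_{\kappa_j}-\hat y_j)$, and so
\[
\norm{\Delta}\ge\tilde y^j_{\kappa_j}-\hat y_j\ge\frac{a-\hat y_j}{1+A\rho}\ge\frac{a}{2(1+A\rho)}.
\]
This is a contradiction if $c_1\le1/(2+2A\rho)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
It suffices to prove the two terms separately.

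\emph{The term involving $L$.} For $L<C_0$ this term is $\cO(\epsilon^{-2})$, so assume $L\ge C_0$. Use \eqref{eq:hardg} and \eqref{eq:hardf} with $a=2\tau\sqrt\epsilon/c_1$ and the smallest $N$ allowed by Lemma~\ref{lem:hide}. By Lemmas~\ref{lem:hide} and~\ref{lem:valid}, for every algorithm with at most $T/(4p)$ calls there is a $\kappa$ for which the output has $\hat z_T<a/4$ with probability at least $1/2$. Lemma~\ref{lem:large} then gives $\E\,\cS(\bar x)\ge c_1^2a^2/(2\tau^2)=2\epsilon$. Hence
\[
\cC(\epsilon,L)\ge\frac{T}{4p}\ge\frac{mm'}{8a^3}\ge c\,\epsilon^{-3/2}\min\{L,\epsilon^{-1}\}\min\{L,\epsilon^{-2}\}.
\]

\emph{The term $\epsilon^{-2}$.} Take $d=1$, $f(u)=u$, $h_f=0$ and $h_g=\frac12\norm{\cdot}^2$. Let $T=\lfloor a^{-2}\rfloor$, $p=a^2$ and $\cX=(a\Sigma)^T$. With $\hat z_j=x^j_{\kappa_j}/a\in[0,1]$, define
\[
g_\xi(x)=-a^2\sum_{j=1}^T\Big((A+1)\beta(2\hat z_j)+\frac{\xi_j}{p}\,\hat z_jW_j(\hat z)\Big).
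\]
By Lemma~\ref{lem:theta}, on $[0,1]^T$ we have $\sum_j\norm{\nabla(z_jW_j)}^2\le C$ and $\sum_j|D^2(z_jW_j)[\dot z,\dot z]|\le C\norm{\dot z}^2$. Since $\E[\xi_j/p]=1$, the second bound gives Assumption~\ref{as:ror}(a). The variances of $g_\xi$ and $J_\xi$ are at most $a^4/p\le1$ and $Ca^2/p=C$. Moreover, $|g|\le Ca^2T\le C$ and $\norm{J}\le Ca\sqrt T\le C$. So Assumptions~\ref{as:ror} and~\ref{as:L} hold if $C_0$ is large enough.

The hypothesis of Lemma~\ref{lem:hide} holds with $I_j(x)=\{i:x^j_i\ge a/8\}$ and $s=8$. Indeed, if $\kappa_i\notin I_i(x)$ for all $i>j$, the only part of the sum with index above $j$ that survives near $x$ is $p^{-1}\xi_{j+1}\hat z_{j+1}\prod_{i\le j}\alpha(\hat z_i)$.

Suppose that $\hat z_T<1/2$, and let $j$ be the first index with $\hat z_j<1/2$. Then
\[
\frac{\partial g}{\partial x^j_{\kappa_j}}=-a\Big(2(A+1)\alpha(2\hat z_j)+W_j+\sum_l\hat z_l\,\partial_jW_l\Big)\le-a.
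\]
For $\hat z_j\le1/4$, this holds because $W_j=1$ and $DW=0$. For $\hat z_j>1/4$, it holds because $\alpha(2\hat z_j)=1$ and $\norm{\partial_jW}_1\le2A$. The other partial derivatives in this block vanish.

If $\nu\norm{\tilde x-x}<a/2$, optimality therefore forces $\tilde x^j=a\mathbf e_{\kappa_j}$, and then $\norm{\tilde x-x}\ge a/2$. So in all cases $\norm{\tilde x-x}\ge c_2a$, where $c_2=\frac12\min\{1,1/\nu\}$. With $a=2\tau\sqrt\epsilon/c_2$, Lemma~\ref{lem:hide} gives $\cC(\epsilon,L)\ge T/(4p)\ge c\,\epsilon^{-2}$ as before. \qed

\subsection{Proof of Proposition \ref{prop:blackbox}}
Take $a=2\tau\sqrt\epsilon/c_1$, $T=1$, an arbitrary $m\ge1$, $r=\delta=a/m$ and $p=\delta^2$. Use \eqref{eq:hardg} and \eqref{eq:hardf}, with $\bar h$ replaced by
\[
\psi_S(w,t)+2\sigma(w)+C_1\sqrt{1+\norm{t}^2}.
\]
The kernel now depends on $\kappa$, which is allowed because it is no longer given to the algorithm.

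Since $S$ has one element, the proof of Lemma~\ref{lem:kernel} shows that $h_f\pm f$ is convex, and that $\psi_S$ and the new $\bar h$ have gradients bounded by $C$ for every $m$. So Assumption~\ref{as:ror} holds as in Lemma~\ref{lem:valid}. Calls to the kernel satisfy the hypothesis of Lemma~\ref{lem:hide} with the same sets as calls to $f$.

Lemma~\ref{lem:large} holds with the same constants. The only change in its proof is that $\zeta^w_{1,i}=0$ for $i\ne\kappa_1$. In Case~2 this gives $Z_i\ge-a/4>Z_{\kappa_1}$, so $\tilde y^1_i=0$ and \eqref{eq:release} still holds.

Hence every algorithm needs at least $1/(4p)=m^2/(4a^2)$ calls on some instance. Since $m$ is arbitrary, no finite number suffices. \qed

\end{document}
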